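# Optimal Confidence Widths for Synthetically Controlled Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a synthetically controlled bandit, a binary treatment is assigned adaptively over $T$ epochs to a unit whose baseline depends on $r$ common factors. The existing confidence interval for the treatment effect is of order $\sqrt{r\log T}$ standard errors wide, an order that is unavoidable for real-valued treatments. We show that for binary treatments the optimal order at confidence $1-\delta$ is
$$\sqrt{r+\log\log T+\log(1/\delta)}.$$
Least squares attains it for every design and every factor sequence. No estimator does better, even when told the factors and the design. In particular, we construct a deterministic design whose standard error is $O(1/\sqrt T)$ on every sample path, yet under which an effect of order $\sqrt{r/T}$ cannot be reliably detected. As an application, we determine the worst-case regret of Synthetically Controlled Thompson Sampling run with the new width.

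## 1 Introduction

When a platform experiments on an entire region, every epoch spent on the wrong treatment is expensive. Farias, Moallemi, Peng and Zheng [2022] address this with Synthetically Controlled Thompson Sampling (SCTS). Their algorithm recovers common factors from untreated donor regions and regresses the outcome on the treatment and these factors. It then acts on an effect sampled from an interval around the estimate.

The half-width of that interval is a standard error multiplied by an 'expansion factor'. For a fixed design, a constant factor would do. To allow for adaptivity, Farias et al. use one of order $\sqrt{r\log T}$. They note that their intervals are conservative in practice, and they leave more powerful inference as an open direction.

This paper determines how far the expansion factor can be reduced. One might expect no reduction at all. The lower bound of Khamaru et al. [2021] has the same order, and it uses just one adaptive regressor alongside deterministic ones. That regressor, however, is real-valued. We show that restricting it to two values changes the answer.

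### 1.1 The Optimal Expansion Factor

*Removing the Logarithm:* The hypercube vertices near an $r$-dimensional subspace fall into at most $10^r$ clusters, at every scale and in every ambient dimension. A binary design therefore has only $O(r)$ bits with which to steer its projection on the factors. This gives a self-normalized inequality with no determinant, regularizer or condition number.

*A Design that Hides the Effect:* Our main construction shows that these $O(r)$ bits can do the full damage. Two random codes supply two very different explanations of the early outcomes, one with a treatment effect and one without. The design then chooses treatments so that, with constant probability, later outcomes fit both explanations.

*Regret:* For valid expansion factors, the worst-case regret of SCTS is proportional to the factor times $\sqrt T$. With our width it is $\Theta(\sqrt{(r+\log T)T})$. The original guarantee is $O(r\sqrt T\log T)$.

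### 1.2 Related Literature

*Self-Normalized Bounds:* The width used by Farias et al. comes from the log-determinant bound of Abbasi-Yadkori et al. [2011]. The logarithm is necessary for least squares with general adaptive covariates [Lai and Wei, 1982; Lattimore, 2023]. Whitehouse et al. [2023] obtain an iterated logarithm, but add the dimension times the logarithm of a condition number. Chen et al. [2026] rule out nontrivial scale-invariant bounds for general adaptive covariates in two or more dimensions. Our bound depends on the factors only through their span.

*Estimating One Coefficient:* Khamaru et al. [2021] is the closest earlier work. They show that the minimax squared error of one coefficient, in squared standard errors, is at least of order $r\log(T/r^3)$. Lin et al. [2023] obtain $O(\log T)$ for one adaptive regressor when the others are i.i.d., independent of it, and few relative to $\sqrt T$. Our factors are arbitrary and may number up to $T$. The bias caused by combining feedback with many controls is familiar in econometrics [Nickell, 1981; Mikusheva and Sølvsten, 2023]. The need for an iterated logarithm is also a known phenomenon [Farrell, 1964; Vovk and Wang, 2026], and we prove the version we need for completeness.

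*Inference from Randomization:* When assignment probabilities are known and not too small, one can base estimation on them [Krishnamurthy et al., 2018; Hadad et al., 2021]. Our lower bound shows that a small regression standard error cannot replace such an assumption.

## 2 Model

We use the model of Farias et al. At epoch $t=1,\dots,T$, the experimenter chooses $a_t\in\{0,1\}$ and observes the experimental unit and $n\ge r$ donors:
$$y^0_t=\tau^*a_t+\langle\lambda^*,\bar z_t\rangle+\epsilon^0_t,\qquad y^i_t=\langle\lambda^i,\bar z_t\rangle+\epsilon^i_t .$$
The noise terms are independent $\mathcal N(0,\sigma^2)$ with $\sigma>0$. The factors $\bar z_t\in\mathbb R^r$ are fixed in advance. They form the rows of a matrix $\bar Z\in\mathbb R^{T\times r}$, which need not have full rank.

A *design* chooses $a_t$ from past observations and independent randomization. A pre-treatment period is covered by letting the design begin with zeros. Vector norms are Euclidean and matrix norms are spectral.

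### 2.1 Standard Errors and Expansion Factors

Let $P$ be the orthogonal projection onto the column space of $\bar Z$. Write $a=(a_1,\dots,a_T)$ and
$$D\triangleq\|a-Pa\|^2 .$$
When $D>0$, regressing $y^0$ on $a$ and $\bar Z$ gives an estimate $\hat\tau$ with
$$\hat\tau-\tau^*=\langle a-Pa,\epsilon^0\rangle/D. \tag{1}$$
Its usual standard error is $\sigma/\sqrt D$.

Call $\beta$ *achievable* if, for every $\bar Z$, donor pool and design, some estimator $\tilde\tau$ satisfies
$$\mathbb P\left(\sqrt D\,|\tilde\tau-\tau^*|>\sigma\beta\right)\le\delta\qquad\text{for all }\tau^*,\lambda^*. \tag{2}$$
The estimator may depend on everything except $\tau^*$ and $\lambda^*$. Let $\beta^*(r,T,\delta)$ be the infimum of the achievable values. Revealing the factors only strengthens a lower bound. Section 5 extends the upper bound to factors estimated from donors.

### 2.2 Results

**Theorem 2.1.** *There are absolute constants $c,C>0$ such that, for all $1\le r\le T$ and $0<\delta\le1/10$,*
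$$c\;\le\;\frac{\beta^*(r,T,\delta)^2}{r+\log\log(3T)+\log(1/\delta)}\;\le\;C .$$
*The upper bound is attained by least squares.*

Section 3 proves the upper bound. For the lower bound, it suffices to show that each of the three terms is necessary. Section 4 treats $r$, and Appendix A treats the other two.

## 3 A Confidence Bound for Binary Treatments

Let $j(D)$ be the least integer $j\ge1$ with $D\le2^{j-4}$, and define
$$\psi(D,\delta)\triangleq6\sqrt r+5\sqrt{\log\frac{4j(D)(j(D)+1)}{\delta}} .$$

**Theorem 3.1.** *Let $(\mathcal G_t)$ be a filtration and let $a_t\in\{0,1\}$ be $\mathcal G_{t-1}$-measurable. Let $\epsilon_t$ be $\mathcal G_t$-measurable, independent of $\mathcal G_{t-1}$, and centered Gaussian with variance at most $\sigma^2$. Let $P$ project onto a fixed subspace of $\mathbb R^T$ of dimension at most $r$, and put $D=\|a-Pa\|^2$. Then, with probability at least $1-\delta$,*
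$$|\langle a-Pa,\epsilon\rangle|\le\sigma\sqrt D\,\psi(D,\delta).$$

Since $D\le T$, this and (1) give the upper bound in Theorem 2.1.

The obstacle is that $a-Pa$ is not predictable, because $Pa$ depends on future treatments. We will replace $Pa$ by a member of a short list chosen in advance. For $d>0$, let
$$A_d\triangleq\{b\in\{0,1\}^T:\|b-Pb\|^2\le d\}.$$

**Lemma 3.2.** *If $S\subseteq A_d$ and $\|Pa-Pb\|^2>d$ for all distinct $a,b\in S$, then $|S|\le10^r$.*

This is a stable form of the fact that an $r$-dimensional subspace contains at most $2^r$ hypercube vertices [Odlyzko, 1988]. The proof adapts the volume argument of Danzer and Grünbaum [1962] for sets without obtuse angles.

*Proof.* Any three binary vectors satisfy $\langle a-b,c-b\rangle\ge0$, coordinate by coordinate. For $a,b,c\in S$, the components of $a-b$ and $c-b$ orthogonal to the subspace have norm at most $2\sqrt d$. Hence
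$$\langle Pa-Pb,\,Pc-Pb\rangle\ge-4d. \tag{3}$$

Let $K$ be the convex hull of $PS$. For $c\in S$, put $K_c=Pc+\frac1{10}(K-Pc)$, a subset of $K$.

Fix distinct $a,b\in S$. Write $s=\|Pa-Pb\|^2>d$ and $h(x)=\langle Pa-Pb,x-Pb\rangle$, so that $h(Pb)=0$ and $h(Pa)=s$. By (3), and (3) with $a$ and $b$ exchanged, $-4d\le h\le s+4d$ on $K$. Therefore
$$h\le\frac{s+4d}{10}<\frac s2\ \text{ on }K_b,\qquad h\ge s-\frac{s+4d}{10}>\frac s2\ \text{ on }K_a .$$
The sets $K_c$ are thus disjoint. In the affine hull of $K$, each has at least $10^{-r}$ times the volume of $K$. ∎

**Proof of Theorem 3.1.** Take $\sigma=1$. Set $d_j=2^{j-4}$ and $x_j=r\log10+\log(4j(j+1)/\delta)$. Let $S_j$ be a maximal subset of $A_{d_j}$ with the separation property of Lemma 3.2. Distinct $b,b'\in A_{1/8}$ satisfy $\|Pb-Pb'\|^2\ge1-4/8>1/8$, so $S_1$ is all of $A_{d_1}$.

For predictable $w$ and any real $\theta$, the variable $\exp(\theta\langle w,\epsilon\rangle-\theta^2\|w\|^2/2)$ has mean at most one. So for fixed $v,x\ge0$,
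$$\mathbb P\left(|\langle w,\epsilon\rangle|>\sqrt{2vx},\ \|w\|^2\le v\right)\le2e^{-x}.$$
We exclude these events in the following cases:

- For $b\in S_1$, take $w=b-Pb$, $v=\|w\|^2$ and $x=x_1$.
- For $j\ge2$ and $b\in S_j$, take $w=a-Pb$, $v=2d_j$ and $x=x_j$.

Their total probability is at most $\sum_j2\cdot10^re^{-x_j}=\delta/2$. By Gaussian concentration, we may also assume $\|P\epsilon\|\le\sqrt r+\sqrt{2\log(2/\delta)}$, at a further cost of $\delta/2$.

If $j(D)=1$, then $a\in S_1$ and $|\langle a-Pa,\epsilon\rangle|\le\sqrt{2Dx_1}$, which suffices.

If $j(D)=j\ge2$, then $d_j<2D$, and maximality gives $b\in S_j$ with $\|Pa-Pb\|^2\le d_j$. Thus $\|a-Pb\|^2=D+\|Pa-Pb\|^2\le2d_j$, and
$$
\begin{aligned}
|\langle a-Pa,\epsilon\rangle|&\le|\langle a-Pb,\epsilon\rangle|+\|Pa-Pb\|\,\|P\epsilon\|\\
&\le\sqrt{2D}\left(2\sqrt{x_j}+\sqrt r+\sqrt{2\log(2/\delta)}\right).
\end{aligned}
$$
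The claim follows from $2\sqrt{2\log10}+\sqrt2<6$ and $2\sqrt2+2<5$. ∎

## 4 A Design that Hides the Treatment Effect

Theorem 3.1 leaves open whether a debiased estimator, or a test that simulates the known design, could remove the dependence on $r$. The next result rules out all such methods.

**Theorem 4.1.** *There are absolute constants $r_0,C$ with the following property. For all $r_0\le r\le T$, there are factors with $\|\bar z_t\|\le\sqrt2$, a deterministic design, and an effect $\Delta\ge\sigma\sqrt{r/(2T)}$ such that:*

*(a) $D\ge T/192$ on every sample path.*

*(b) For every test of $\tau^*=0$ against $\tau^*=\Delta$, the two worst-case error probabilities over $\|\lambda^*\|\le C\sigma r/\sqrt T$ sum to at least $1/4$.*

Suppose (2) held here with $\beta^2<r/1536$. Then $\sigma\beta/\sqrt D<\Delta/2$, so comparing $\tilde\tau$ with $\Delta/2$ would give errors summing to at most $2\delta\le1/5$. Hence $(\beta^*)^2\ge r/1536$ for $r\ge r_0$.

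These instances satisfy the norm assumptions of Farias et al., namely bounded factors and $\|\lambda^*\|=O(\sqrt r)$. In fact the loadings vanish as $T\to\infty$, so the bound is not caused by a large baseline.

### 4.1 Proof Architecture for Theorem 4.1

We first work with $\sigma=\Delta=1$ and at most $4k$ epochs, where $k=\lfloor r/4\rfloor$ is large.

The experiment has three stages. The first shows a noisy copy of a codeword, drawn from a code slightly too large to decode. The second reveals the codeword's label one bit at a time. The third measures the codeword again. Each hypothesis has its own code. In the second stage, treating flips the revealed bit if $\tau^*=1$ and does nothing if $\tau^*=0$. The design uses this to make the leading candidates under the two hypotheses predict the same bit.

**Codes and relabeling:** Fix integers $m\le M$. A *code* is a list of $2^M$ vectors in $\{0,1\}^k$, with $2^{M-m}$ entries assigned to each label $b\in\{0,1\}^m$. We use two codes, indexed by $h\in\{0,1\}$. Let $f_\theta$ be the density of $\mathcal N(\theta,I_k)$. For $y\in\mathbb R^k$ and a binary string $u$ of length at most $m$, define
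$$F^h_y(u)\triangleq\max\{f_\theta(y):\theta\text{ is in code }h\text{ and its label begins with }u\}.$$

If $u$ is shorter than $m$, its *favored bit* $c^h_y(u)$ is the $c\in\{0,1\}$ maximizing $F^h_y(uc)$. All ties are broken by a fixed rule. Appending the favored bit leaves $F^h_y$ unchanged.

Define a map $\Pi_y$ on strings recursively. It fixes the empty string, and
$$s_y(u)\triangleq c^0_y(u)\oplus c^1_y(\Pi_y(u)),\qquad\Pi_y(uc)\triangleq\Pi_y(u)\,\bigl(c\oplus s_y(u)\bigr),$$
where $\oplus$ is addition modulo 2. This map permutes the strings of each length. It sends the favored extension of $u$ in code 0 to the favored extension of $\Pi_y(u)$ in code 1.

The construction rests on two results, proved in Section 4.2.

**Proposition 4.2 (matching).** *For all large $k$, there are $m\le M$ with $m=\Theta(\sqrt k)$, and two codes, with the following properties. Every word of code 0 differs from every word of code 1 in at least $k/8$ places, and*
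$$W\triangleq2^{-M}\int\sum_{b\in\{0,1\}^m}\min\{F^0_y(b),F^1_y(\Pi_y(b))\}\,dy\ \ge\ 0.26 .$$

We will encode each label bit as the parity of a random integer. The second result says that adding one to such integers is nearly undetectable. Put $\eta=10^{-3}$, and write $v\equiv b$ for coordinatewise congruence modulo 2.

**Lemma 4.3 (masking).** *There is a function $Q\ge0$ on $\mathbb Z^m$, supported on $\|v\|=O(m)$, such that for all $b,s\in\{0,1\}^m$,*
$$\sum_{v\equiv b}Q(v)=1,\qquad\sum_{v\equiv b}\min\{Q(v),Q(v-s)\}\ge1-\eta .$$

**Factors:** Write $\lambda^*=(\xi,\xi',\nu)\in\mathbb R^k\times\mathbb R^k\times\mathbb R^m$. This uses $2k+m\le r$ coordinates, and we set the others to zero. The factors are specified by the baselines $\langle\lambda^*,\bar z_t\rangle$:

1. Stage 1 has $k$ epochs, with baselines $\xi_i+\xi'_i$.
2. Stage 2 has $m$ blocks of $\ell=\lfloor k/m\rfloor$ epochs. The baseline in block $j$ is $\nu_j$.
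3. Stage 3 has $k$ epochs with baselines $\xi_i$, followed by $k$ epochs with baselines $-\xi'_i$.

**Design:**

1. In Stage 1, do not treat. Record the outcomes as $y\in\mathbb R^k$.
2. Begin Stage 2 with $u$ empty. In each block, play $s_y(u)$ throughout. Then round the block's average outcome to the nearest integer and append its parity to $u$. Call the final string $b$.
3. Let $\theta^0$ attain $F^0_y(b)$ and let $\theta^1$ attain $F^1_y(\Pi_y(b))$. In Stage 3, play the bits of $\theta^0$ and then those of $\theta^1$.

**The standard error is small:** For each $i$, consider the three epochs with baselines $\xi_i+\xi_i'$, $\xi_i$ and $-\xi_i'$. The vector $(1,-1,1)/\sqrt3$ on these epochs is orthogonal to the columns of $\bar Z$. Its inner product with $a$ is $(\theta^1_i-\theta^0_i)/\sqrt3$. These $k$ vectors are orthonormal, so on every path
$$D\ge\|\theta^1-\theta^0\|^2/3\ge k/24. \tag{4}$$

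**The hypotheses overlap:** Under hypothesis $h$, set $\tau^*=h$ and draw $\lambda^*$ before the experiment as follows. Pick an entry $\theta$ uniformly from code $h$. Draw $\nu$ with probabilities $Q(\nu)$ from the integer vectors congruent to its label. Set $(\xi,\xi')=(\theta,0)$ if $h=0$, and $(\xi,\xi')=(0,\theta)$ if $h=1$.

The donor observations are independent of the experimental unit's data and have the same law under both hypotheses, so we omit them. Let $p_h(y,w,x)$ be the mixture density of the outcomes in the three stages.

Fix $(y,w,x)$. Let $v\in\mathbb Z^m$ hold the rounded block averages of $w$, so that $v\equiv b$. The Stage 2 actions are $s=b\oplus\Pi_y(b)$. We keep one component of each mixture:

| Hypothesis | $\lambda^*$ | Prior weight | Stage 1 mean | Stage 2 means | Stage 3 mean |
|---|---|---|---|---|---|
| $\tau^*=0$ | $(\theta^0,0,v)$ | $2^{-M}Q(v)$ | $\theta^0$ | $v$ | $(\theta^0,0)$ |
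| $\tau^*=1$ | $(0,\theta^1,v-s)$ | $2^{-M}Q(v-s)$ | $\theta^1$ | $v$ | $(\theta^0,0)$ |

The second row uses $v-s\equiv\Pi_y(b)$, which is the label of $\theta^1$. The two components have the same means after Stage 1. Let $g_v(w)$ and $g'_{\theta^0}(x)$ be their common Gaussian densities in Stages 2 and 3. Then
$$\min\{p_0,p_1\}\ge2^{-M}\min\{F^0_y(b),F^1_y(\Pi_y(b))\}\,\min\{Q(v),Q(v-s)\}\,g_v(w)\,g'_{\theta^0}(x).$$

Integrating over $x$ removes the last factor. The integral of $g_v$ over the $w$ that round to $v$ is at least $1-2me^{-\ell/8}$. Now sum over $v\equiv b$ using Lemma 4.3, sum over $b$, and integrate over $y$. For large $k$,
$$\int\min\{p_0,p_1\}\ge(1-2me^{-\ell/8})(1-\eta)W\ge\tfrac14. \tag{5}$$
The left side is a lower bound on the sum of the two prior-averaged errors of any test. Both priors are supported on $\|\lambda^*\|=O(\sqrt k)$.

**Rescaling:** Repeat each epoch $n_0=\lfloor T/(4k)\rfloor$ times, with the same factor and action. Multiply $\tau^*$ and $\lambda^*$ by $\Delta=\sigma/\sqrt{n_0}$. Leftover epochs have zero factors and no treatment.

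Run the design on the averages of the repeated outcomes, divided by $\Delta$. These follow the model just analyzed. The deviations from the averages are independent of them and have a parameter-free law. So (5) continues to hold, and (4) becomes $D\ge n_0k/24$.

Finally, $T/(8k)\le n_0\le T/(4k)$ and $4k\ge r/2$. Hence $D\ge T/192$, $\Delta\ge\sigma\sqrt{r/(2T)}$ and $\|\lambda^*\|=O(\sigma r/\sqrt T)$. This proves Theorem 4.1. ∎

### 4.2 Matching Two Random Codes

We use random codes with rate just above the mutual information, as in channel resolvability [Han and Verdú, 1993]. The additional requirement here is that the matching be carried out one bit at a time, before each bit is seen.

**Proof of Proposition 4.2.** Let $\theta$ be uniform on $\{0,1\}^k$ and put $\bar f=\mathbb E_\theta f_\theta$. For $y\sim\mathcal N(\theta,I_k)$, the variable $\iota=\log(f_\theta(y)/\bar f(y))$ is a sum of $k$ i.i.d. terms of finite variance. Their mean $I$ is a mutual information, and
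$$0<I\le\mathrm{KL}\bigl(\mathcal N(0,1)\,\|\,\mathcal N(\tfrac12,1)\bigr)=\tfrac18 .$$
Chebyshev's inequality gives a constant $C_1$ with $\mathbb P(|\iota-kI|>C_1\sqrt k)\le\eta$. Put $\omega=C_1\sqrt k+\log(1/\eta)$, and choose
$$M=\lceil(kI+\omega)/\log2\rceil,\qquad m=\lceil2\omega/\log2\rceil+1.$$
Then $m\le M$ for large $k$, and
$$\mathbb P\left(2^{M-m}/\eta\le e^\iota\le\eta2^M\right)\ge1-\eta. \tag{6}$$

Draw all entries of both codes independently and uniformly. For $y\in\mathbb R^k$ and $\zeta>0$, let $N(y,\zeta)$ count the labels $b$ with $F^0_y(b)>\zeta$ and $F^1_y(\Pi_y(b))>\zeta$. Also let $p=p(y,\zeta)=\mathbb P_\theta(f_\theta(y)>\zeta)$. Then
$$W=2^{-M}\iint N\,d\zeta\,dy,\qquad\iint p\,d\zeta\,dy=1 .$$
Call $(y,\zeta)$ *good* if $2^{-M}\le p\le2^{m-M}$.

*Good pairs have many matches.* Choose $l\in\{0,\dots,m\}$ with $x=2^{M-l}p\in[1,2)$. A string $u$ of length $l$ has $2^{M-l}$ entries below it in each code, so $\mathbb P(F^h_y(u)\le\zeta)\le e^{-x}$.

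Since $\Pi_y$ is a permutation, the number of such strings with both $F^0_y(u)>\zeta$ and $F^1_y(\Pi_y(u))>\zeta$ is at least
$$2^l-\#\{u:F^0_y(u)\le\zeta\}-\#\{u:F^1_y(u)\le\zeta\}.$$
Extend each of these strings to a full label by favored bits of code 0. Its image under $\Pi_y$ is then extended by favored bits of code 1, so both values of $F$ are preserved. Distinct strings give distinct labels. Therefore
$$\mathbb EN\ge2^l(1-2e^{-x})=2^Mp\,\frac{1-2e^{-x}}x\ge0.264\cdot2^Mp .$$
The last step holds because $1-2e^{-x}-0.264x$ is concave and is positive at $x=1$ and $x=2$.

*Other pairs carry little mass.* If $p>2^{m-M}$, Markov's inequality forces $\zeta<2^{M-m}\bar f(y)$. By (6), these pairs contribute to $\iint p$ at most
$$\int\mathbb E_\theta\min\{f_\theta,2^{M-m}\bar f\}\,dy=\mathbb E\min\{1,2^{M-m}e^{-\iota}\}\le2\eta .$$
For pairs with $p<2^{-M}$, split the integral at $\zeta=\eta2^M\bar f(y)$. The lower range contributes at most $\eta$. The upper range contributes at most
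$$\int\mathbb E_\theta(f_\theta-\eta2^M\bar f)_+\,dy\le\mathbb P(e^\iota>\eta2^M)\le\eta .$$
Hence $\mathbb EW\ge0.264(1-4\eta)>0.262$.

*The codes are far apart.* By Hoeffding's inequality and a union bound, the distance condition fails with probability at most
$$4^Me^{-9k/32}\le e^{-k/32+O(\sqrt k)}.$$
Also $W\le1$ always, because $\sum_bF^0_y(b)$ is at most the sum of $f_\theta(y)$ over code 0. So for large $k$, some pair of codes satisfies the distance condition and has $W\ge0.26$. ∎

**Proof of Lemma 4.3.** Let $U=\lceil\sqrt{5m}/\eta\rceil$. Put $\chi(v)=\sqrt{2/U}\cos(\pi v/(2U))$ for $|v|\le U$, and $\chi(v)=0$ otherwise. Take $Q(v)=\prod_j\chi(v_j)^2$. On its support, $\|v\|\le U\sqrt m=O(m)$.

The interval $(-U,U]$ contains $U$ integers of each parity, and $\cos(\pi v/U)$ sums to zero over either class. So $\chi^2$ sums to one over either class, which gives the first claim. The Lipschitz bound on $\chi$ gives, for either parity $c$,
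$$\sum_{v\equiv c}(\chi(v)-\chi(v-1))^2\le U\cdot\frac2U\cdot\frac{\pi^2}{4U^2}<\frac5{U^2}.$$
The squared Hellinger distance $\sum(\sqrt p-\sqrt q)^2$ is subadditive over products, and its square root bounds total variation. The laws $Q(\cdot)$ and $Q(\cdot-s)$ on $\{v\equiv b\}$ are thus within total variation $\sqrt{5m}/U\le\eta$. ∎

## 5 Regret Analysis

We now return to latent factors. Assume $n\ge T$, $\|\bar z_t\|\le B$, $\|\lambda^*\|\le L$ and $|\tau^*|\le1$. Following Farias et al., normalize the donor loading matrix to be $\sqrt n\,\bar U$, where $\bar U$ has orthonormal columns. The donor data through epoch $t$ are then $Y_t=\sqrt n\,\bar U\bar Z_t^\top+E_t$.

SCTS estimates the factors by $\hat Z_t=Y_t^\top\hat U_t/\sqrt n$, where $\hat U_t$ holds the top $r$ left singular vectors of $Y_t$. It computes $\hat\tau_t$ by ridge regression on $(a,\hat Z_t)$ with penalty one. The first diagonal entry $\hat\sigma_t^2$ of the inverse regularized Gram matrix satisfies
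$$\hat\sigma_t^{-2}=1+\min_\gamma\left\{\|a_{1:t}-\hat Z_t\gamma\|^2+\|\gamma\|^2\right\}\le t+1. \tag{7}$$
It treats at epoch $t+1$ if a uniform draw from $[\hat\tau_t-\beta_t\hat\sigma_t,\hat\tau_t+\beta_t\hat\sigma_t]$ is nonnegative. The regret $R(T)$ is $|\tau^*|$ times the expected number of wrong actions.

Put $\alpha=6\sigma$ and $\mathcal E=\{\|E_T\|\le3\sigma\sqrt n\}$. The standard Gaussian bound $\mathbb P(\|E_T\|>\sigma(\sqrt n+\sqrt T+x))\le e^{-x^2/2}$ gives $\mathbb P(\mathcal E)\ge1-e^{-n/2}$.

**Proposition 5.1.** *Fix any design and any $t\le T$. Conditionally on $\mathcal E$, with probability at least $1-\delta$,*
$$|\hat\tau_t-\tau^*|\le\hat\sigma_t\bigl(\sigma\psi(t+1,\delta)+(1+\alpha)L+1\bigr).$$

*Proof.* The best rank-$r$ approximation of $Y_t$ is within $\|E_t\|$ of $Y_t$. So on $\mathcal E$,
$$\|\hat Z_t\hat U_t^\top-\bar Z_t\bar U^\top\|\le2\|E_t\|/\sqrt n\le\alpha .$$
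Let $H=\hat U_t^\top\bar U$, so that $\|H\|\le1$. Multiplying on the right by $\bar U$ or by $\hat U_t$ gives
$$\|\hat Z_tH-\bar Z_t\|\le\alpha,\qquad\|\hat Z_t-\bar Z_tH^\top\|\le\alpha. \tag{8}$$

Condition on all donor data. This fixes $\hat Z_t$ and leaves the law of $\epsilon^0$ unchanged. Ridge regression is least squares on the augmented data
$$\tilde a=(a_{1:t};0_r;1),\qquad\tilde Z=(\hat Z_t;I_r;0),\qquad\tilde y=(y^0_{1:t};0_r;0).$$
The vector $\tilde a$ is binary, and its squared distance to the columns of $\tilde Z$ is $\hat\sigma_t^{-2}$. Moreover,
$$\tilde y=\tau^*\tilde a+\tilde ZH\lambda^*+(\epsilon^0_{1:t};0_r;0)+e,\qquad e=\bigl((\bar Z_t-\hat Z_tH)\lambda^*;\,-H\lambda^*;\,-\tau^*\bigr).$$
By (8), $\|e\|\le(1+\alpha)L+1$. In the error formula (1), apply Theorem 3.1 to the noise and the Cauchy–Schwarz inequality to $e$. ∎

Define $\underline\beta_t\triangleq2\bigl(\sigma\psi(t+1,(t+2)^{-2})+(1+\alpha)L+1\bigr)$.

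**Theorem 5.2.** *Run SCTS with any nondecreasing sequence $\beta_t\ge\underline\beta_t$. For $\tau^*\ne0$,*
$$R(T)\le2|\tau^*|+27(1+B^2)(1+\alpha)^2\beta_T^2/|\tau^*| .$$
*Conversely, for any factors and loadings as above, the effect $\tau^*=\min\{1,\beta_{\lfloor T/2\rfloor}/(4\sqrt T)\}$ gives $R(T)\ge\tau^*T/64$.*

Together with $R(T)\le|\tau^*|T$, the first bound gives $R(T)=O(\beta_T\sqrt T)$. Now fix $\sigma$ and $B$, and take $L=O(\sqrt r)$, $r\le T$ and $\beta_t=\underline\beta_t$. The two bounds show that the worst-case regret is $\Theta(\sqrt{(r+\log T)T})$.

*Proof.* Let $C_t$ be the intersection of $\mathcal E$ with $\{|\hat\tau_t-\tau^*|\le\beta_t\hat\sigma_t/2\}$. Proposition 5.1 gives $\sum_{t=0}^{T-1}\mathbb P(C_t^c)\le2$ and $\mathbb P(C_t)\ge1/4$.

Let $\pi_t$ be the conditional probability of a wrong action at epoch $t+1$. On $C_t$ we have $\pi_t\le3/4$, as Farias et al. observe. On the same event, $\pi_t=0$ unless $|\tau^*|\le\frac32\beta_t\hat\sigma_t$.

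Let $\bar D_t$ be the middle expression in (7) with $\bar Z_t$ in place of $\hat Z_t$. Evaluate its objective at $H^\top\gamma$, where $\gamma$ is the minimizer in (7). By (8) and the triangle inequality, $\bar D_t\le(1+\alpha)^2\hat\sigma_t^{-2}$ on $\mathcal E$. So on $C_t$,
$$\pi_t\le3\min\{\pi_t,1-\pi_t\}\,\mathbf 1\{\bar D_t\le K\},\qquad K\triangleq\frac{9(1+\alpha)^2\beta_T^2}{4\tau^{*2}} .$$

The recursive least squares identity states that
$$\bar D_{t+1}-\bar D_t=\frac{(a_{t+1}-\langle\bar z_{t+1},\bar\gamma_t\rangle)^2}{1+\bar z_{t+1}^\top(I+\bar Z_t^\top\bar Z_t)^{-1}\bar z_{t+1}},$$
where $\bar\gamma_t$ is the minimizer defining $\bar D_t$. One of the two actions therefore increases $\bar D_t$ by at least $\kappa=1/(4(1+B^2))$. Such an increase has conditional probability at least $\min\{\pi_t,1-\pi_t\}$.

Since $\bar D_t$ is nondecreasing and $\bar D_0=1\ge\kappa$, at most $K/\kappa$ such increases start from $\bar D_t\le K$. Hence $\sum_t\mathbb E\pi_t\le2+3K/\kappa$, which is the upper bound.

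For the converse, let $\lfloor T/2\rfloor\le t<T$. By (7), $\hat\sigma_t\ge T^{-1/2}$, so $\tau^*\le\beta_t\hat\sigma_t/4$. On $C_t$ this gives $\hat\tau_t\le\frac34\beta_t\hat\sigma_t$, and hence $\pi_t\ge1/8$. There are at least $T/2$ such epochs, and each has $\mathbb P(C_t)\ge1/4$. ∎

## 6 Limitations and Open Directions

*Particular Designs:* Theorem 2.1 concerns guarantees that hold for every design. The design in Theorem 4.1 is built to be difficult, and narrower intervals may be valid under SCTS itself. Similarly, Theorem 5.2 concerns SCTS with $\beta_t\ge\underline\beta_t$. It does not bound the regret of other algorithms from below.

*Several Doses:* For treatments in $\{0,\dots,q-1\}$, one has $|\langle a-b,c-b\rangle|\le(q-1)\|a-b\|^2$. The proof of Lemma 3.2 then gives $(10q)^r$, so the upper bound holds with $r\log q$ in place of $r$. This is consistent with the $r\log T$ rate for real-valued treatments. We have not proved a matching lower bound for growing $q$.

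*Constants:* Our constants are far from matching, and the construction of Section 4 needs large $r$. Sharp constants would be needed to judge the practical gain at moderate sample sizes.

## Appendix A: Completing the Proof of Theorem 2.1

Take $\sigma=1$ and $\bar Z=0$, so that $D$ is the number of treated epochs. Let $\beta$ be achievable.

**The confidence term:** Always treat. For any $\beta'>\beta$, an estimator satisfying (2) distinguishes $\tau^*=0$ from $\tau^*=2\beta'/\sqrt T$ with both errors at most $\delta$. The Neyman–Pearson lemma gives $\delta\ge\mathbb P(\mathcal N(0,1)>\beta')$. Thus $\beta^2\ge c\log(1/\delta)$ for $\delta\le1/10$. In particular $\beta$ is bounded away from zero, so the other two terms need only be treated for large $r$ and large $T$.

**The iterated logarithm:** Let $J$ be the largest integer with $J^{2J+1}\le T$. Put $h=\log(2J)$, so that $h\sim\log\log T$. For $j\le J$, set $\mu_j=J^{-j}$ and $n_j=\lceil4h/\mu_j^2\rceil$. For large $T$, $\sum_jn_j\le T$.

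The design treats through consecutive blocks of lengths $n_1,\dots,n_J$. In block $j$ it tracks the running sum of $\mu_jy^0_t-\mu_j^2/2$ over that block. It stops treating for good when a sum reaches $h$, or when the blocks run out.

Let $\mathbb P_0$ and $\mathbb P_j$ be the laws under $\tau^*=0$ and $\tau^*=\mu_j$. All $o(1)$ terms below are uniform in $j$ as $T\to\infty$.

By Ville's inequality, each sum reaches $h$ with $\mathbb P_0$-probability at most $1/(2J)$. So block $j$ is reached with $\mathbb P_0$-probability at least $1/2$. Also
$$\mu_j^2\sum_{i<j}n_i\le10h/J^2=o(1).$$
Hence the data before block $j$ have laws under $\mathbb P_j$ and $\mathbb P_0$ that are $o(1)$ apart in total variation, and their log-likelihood ratio tends to zero in $\mathbb P_j$-probability.

Under $\mathbb P_j$, the sum in block $j$ is distributed as the process $s/2+B_s$ sampled at multiples of $\mu_j^2$, where $B_s$ is a standard Brownian motion. Gaussian tail bounds give three facts:

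- It reaches $h$ by $s=h$ with probability at most $e^{-h/8}$.
- It is below $h$ at $s=n_j\mu_j^2\in[4h,5h]$ with probability at most $e^{-h/10}$.
- One of its steps exceeds $\sqrt{\mu_j}$ with probability at most $n_je^{-1/(8\mu_j)}=o(1)$.

Let $G_j$ be the event that the threshold is reached in block $j$, that $\mu_j^2D\ge h$, and that $d\mathbb P_j/d\mathbb P_0\le3J$. These events are disjoint. Untreated epochs do not change the likelihood ratio, and $e^h=2J$. The estimates above therefore give $\mathbb P_j(G_j)\ge1/2-o(1)$.

Suppose $\beta<\sqrt h/2$. On $G_j$, the inequality $\sqrt D|\tilde\tau-\mu_j|\le\beta$ implies $\sqrt D|\tilde\tau|>\beta$. Applying (2) under each $\mathbb P_j$ and changing measure,
$$\delta\ge\mathbb P_0\left(\sqrt D|\tilde\tau|>\beta\right)\ge\sum_{j=1}^J\frac{\mathbb P_j(G_j)-\delta}{3J}\ge\frac{0.4-o(1)}3 .$$
This contradicts $\delta\le1/10$ for large $T$. Hence $\beta^2\ge h/4$, which completes the proof of Theorem 2.1. ∎
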